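\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}{\par\textit{Remark: }}{\par}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\CP}{C^{\mathrm{PIR}}_K}

\begin{document}

\title{Symmetric Private Information Retrieval For Nonlinear MDS Coded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{symmetric private information retrieval (SPIR)}, a user obtains one of $K$ files, no storage node learns which one, and the user learns nothing about the others. If each file is stored with a linear $(N,M)$-MDS code, the rate $1-\frac{M}{N}$ is achievable for every $K$. This paper asks what happens when the MDS code is not linear. We consider one-round retrieval from non-colluding nodes. For $N=M+1\geq 3$ and zero-error decoding, we prove a dichotomy over all codes. If the code is a parity check over an abelian group, up to relabeling of symbols, the capacity tends to $1-\frac{M}{N}$ as $K$ grows. For every other code the capacity is $\Theta(1/\sqrt{K})$, and the least common randomness that permits SPIR is $\Theta(\sqrt{K})$ times the file size, with constants depending on the code. For all $N>M\geq 2$, every fixed code has capacity $\Omega(1/\sqrt{K})$. Over alphabets that are large in terms of $N$ and $K$, some codes have capacity $O(1/\sqrt{K})$ with a constant depending only on $N$, even if database-privacy is dropped and error probability $1/2$ is allowed.
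\end{abstract}

\section{Introduction}
Private information retrieval (PIR) lets a user read a file from several nodes while hiding its index from each of them~\cite{chor}. Symmetric PIR (SPIR) also hides the remaining files from the user, and for this the nodes need common randomness~\cite{gertner}. When files are large, the cost of retrieval is dominated by the download. The best ratio of file size to download is called the capacity. For replicated storage, Sun and Jafar found it for both problems~\cite{sunPIR,sunSPIR}.

For files stored with a linear $(N,M)$-MDS code, the PIR rate $1-\frac{M}{N}$ is achieved in~\cite{taj}, and the PIR capacity is found in~\cite{BU}. Wang and Skoglund~\cite{WS} obtain the same rate for SPIR, using common randomness of $\frac{M}{N-M}$ times the file size. As clarified in~\cite{WSS}, this rate is the exact capacity when the randomness is coded like the data. When it is fully shared, as it is here, the capacity is somewhat larger and tends to $1-\frac{M}{N}$ as the number $K$ of files grows. Other work treats linear codes that are not MDS~\cite{kumar}, MDS codes that mix different files~\cite{suntian,xu}, and nonlinear storage designed together with the retrieval scheme~\cite{TSC}.

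The MDS property is expressed in~\cite{WS} by entropy conditions, which make sense without linearity. For instance, every Latin square $*$ gives a $(3,2)$-MDS code $(a,b,a*b)$, with the same storage cost and erasure protection as $(a,b,a+b)$. The scheme of~\cite{WS}, however, adds codewords of different files and needs the sum to be a codeword. It is therefore natural to ask whether $1-\frac{M}{N}$ is a consequence of the MDS property or of the algebra, and what replaces it for other codes. We have not found this question in the literature.

In this work, we answer it up to constant factors for every code with one parity node and $M\geq2$, under zero-error decoding. Either the code is a relabeled parity check over an abelian group, or both the download and the common randomness must grow like $\sqrt{K}$ files. No other order of growth occurs. For arbitrary $N>M\geq2$, we show that a download of order $\sqrt K$ files suffices for each fixed code, and is necessary for some codes over sufficiently large alphabets.

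Several of our tools have precedents. Gowers and Viola~\cite{GV} show that a product of two high-entropy variables in a power of a non-abelian group is nearly invariant under conjugation of a random coordinate. Bhangale and Khot~\cite{BK} exploit the related decay of high-degree terms. Lemma~\ref{lem:influence} is a statement of this kind for arbitrary parity functions, and Lemma~\ref{lem:classes} constructs an abelian embedding in the sense of Bhangale, Khot and Minzer, surveyed in~\cite{minzer}. Withholding a random set of files is an idea from Yao's box problem~\cite{yao}, and the flat sets of Section~\ref{sec:general} adapt a device from lifting theorems~\cite{GPW}. Our general scheme combines the queries of~\cite{CK,LP} with private simultaneous messages~\cite{FKN}.

\section{Model}
\subsection{Notations}
We write $[1:N]=\{1,\dots,N\}$. Logarithms are natural unless stated otherwise. Inner products and norms of functions on a finite set refer to the uniform probability measure. For self-adjoint operators, $P\preceq P'$ means that $P'-P$ is positive semidefinite. A map on symbols acts on strings entry by entry. All random variables in a scheme have finite range.

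\subsection{Problem Description}
\noindent{\bf Storage:}
Let $\cX$ be an alphabet of size $q\geq2$. An $(N,M)$-MDS code is a set $\cC\subset\cX^N$ whose projection to any $M$ coordinates is a bijection onto $\cX^M$. No algebraic structure is assumed. Throughout, $N>M\geq2$.

\noindent{\bf Database:}
There are $K\geq2$ independent files $W=(W_1,\dots,W_K)$. Each consists of $\ell$ independent uniform codewords, called stripes, so that $H(W_k)=M\ell\log q$. Let $\cI_k$ index the stripes of $W_k$, and let $\cI=\bigcup_k\cI_k$ and $m=|\cI|=K\ell$. Node $n$ stores the $n$th symbol of every stripe. Its content $D_n$ is uniform on $\cX^{\cI}$.

\noindent{\bf User queries:}
The desired index $\theta$ is uniform on $[1:K]$. The user generates $Q=(Q_1,\dots,Q_N)$ and sends $Q_n$ to node $n$.

\noindent{\bf Node answers:}
All nodes share a random variable $S$ that the user does not know. The variables $(\theta,Q)$, $W$ and $S$ are independent. Node $n$ returns $A_n$, an arbitrary function of $(Q_n,D_n,S)$. Let $A=(A_1,\dots,A_N)$.

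\noindent{\bf SPIR:}
The user decodes $W_\theta$ from $(\theta,Q,A)$, with zero error unless stated otherwise. The privacy constraints are those of~\cite{WS}.
\begin{itemize}
\item \emph{User-privacy:} $I(\theta;Q_n,A_n,D_n,S)=0$ for all $n$. Equivalently, each $Q_n$ is independent of $\theta$.
\item \emph{Database-privacy:} $I(W_{\bar\theta};A,Q,\theta)=0$, where $W_{\bar\theta}$ lists the files other than $W_\theta$.
\end{itemize}
A PIR scheme is required to satisfy only the first constraint.

\begin{definition}[Rate and Capacity]
The rate of a scheme is $H(W_1)/\sum_nH(A_n)$. For a given code, $C_K$ and $\CP$ are the suprema of the rates of SPIR and PIR schemes, respectively, over all $\ell$.
\end{definition}

\begin{definition}[Secrecy Threshold]
For a given code, $\rho_K$ is the infimum of $H(S)/H(W_1)$ over all $\ell$ and all SPIR schemes, whatever their rate.
\end{definition}

\begin{definition}[Abelian Code]
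An $(M+1,M)$-MDS code is abelian if it equals $\{x:\sum_n\sigma_n(x_n)=0\}$ for some abelian group $\Ab$ and bijections $\sigma_n:\cX\to\Ab$.
\end{definition}

\section{Main Result}
Our first theorem classifies all codes with one parity node.

\begin{theorem}\label{thm:main}
Fix an $(N,M)$-MDS code with $N=M+1\geq3$, and require zero-error decoding.
\begin{enumerate}
\item If the code is abelian, then $\rho_K\leq M$ and
\[
\frac1N\leq C_K\leq\CP\leq\frac1N+\frac1K .
\]
\item Otherwise, there are $c,c'>0$, depending only on the code, such that for all $K\geq2$,
\begin{gather*}
\frac{c}{\sqrt K}\leq C_K\leq\CP\leq\frac{c'}{\sqrt K},\\
c\sqrt K-1\leq\rho_K\leq c'\sqrt K .
\end{gather*}
\end{enumerate}
\end{theorem}

The second theorem concerns the worst codes for any number of parity nodes.

\begin{theorem}\label{thm:general}
Let $N>M\geq2$ and $K\geq2$.
\begin{enumerate}
\item Every $(N,M)$-MDS code satisfies
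\[
\CP\geq\frac{1}{(M+1)\lceil\sqrt K\rceil},
\]
as well as $C_K\geq c/\sqrt K$ and $\rho_K\leq\sqrt K/c$, where $c>0$ depends only on $M$ and $q$.
\item There is $c_N>0$, depending only on $N$, with the following property. For every prime $p\geq p_0(N,K)$, some $(N,M)$-MDS code whose alphabet size is a power of $p$ satisfies
\[
C_K\leq\CP\leq\frac{1}{c_N\sqrt K},\qquad\rho_K\geq c_N\sqrt K-1 .
\]
The bound on the rate also holds for schemes with average error probability at most $1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
For a code in part 2 of Theorem~\ref{thm:main}, any fixed bound on $H(S)/H(W_1)$, such as the value $\frac{M}{N-M}$ of~\cite{WS}, makes SPIR impossible once $K$ is large enough.
\end{remark}

\begin{remark}
A very small change can move a code from part 1 to part 2. On bytes, let $a*b=a\oplus b$, except that $a*b=a\oplus b\oplus1$ when $a,b\in\{0,1\}$. This alters four of the $65536$ entries and is still a Latin square. In an abelian code, three entries of a $2\times2$ subarray determine the fourth. Here the subarrays on $\{0,2\}^2$ and $\{4,6\}^2$ have entries $(1,2,2,0)$ and $(0,2,2,0)$. So the limiting capacity drops from $1/3$ to $0$.

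Part 2 is also the typical case. At most $q\,(q!)^3$ Latin squares of order $q$ are abelian, out of at least $(q!)^{2q}q^{-q^2}$~\cite{vLW}.
\end{remark}

\section{Converse}
In this section we prove lower bounds on
\[
\Delta=\sum_{n=1}^NH(A_n|Q_n,S)\leq\sum_{n=1}^NH(A_n).
\]
These are Lemma~\ref{lem:all} for every code, Theorem~\ref{thm:conv1} for non-abelian codes, and Theorem~\ref{thm:conv2} for the codes of Theorem~\ref{thm:general}. They give the stated upper bounds on the capacity. Lemma~\ref{lem:secrecy} turns them into the stated lower bounds on $\rho_K$.

\subsection{Bounds for Every Code}
The next two lemmas follow standard arguments~\cite{BU,sunSPIR}.

\begin{lemma}\label{lem:all}
Every PIR scheme has $H(W_1)\leq(1-\frac MN+\frac{M}{NK})\Delta$.
\end{lemma}
\begin{proof}
The files are independent, so $\sum_kI(A_n;W_k|Q_n,S)\leq H(A_n|Q_n,S)$. With user-privacy this gives
\[
H(A_n|W_\theta,\theta,Q,S)\geq(1-\tfrac1K)H(A_n|Q_n,S).
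\]
Given $(W_\theta,\theta,Q,S)$, the answers of any set $T$ of $M$ nodes are independent. Hence
\begin{align*}
H(W_1)&=I(W_\theta;A|\theta,Q,S)\\
&\leq\Delta-(1-\tfrac1K)\sum_{n\in T}H(A_n|Q_n,S).
\end{align*}
Now average over $T$.
\end{proof}

\begin{lemma}\label{lem:secrecy}
Every SPIR scheme has $H(S)\geq\Delta/N-H(W_1)$.
\end{lemma}
\begin{proof}
Decodability and database-privacy give $I(W_{\bar\theta};A|W_\theta,\theta,Q)=0$. Therefore, for each $n$,
\begin{align*}
H(S)&\geq H(A|W,\theta,Q)=H(A|W_\theta,\theta,Q)\\
&\geq H(A|\theta,Q)-H(W_1)\\
&\geq H(A_n|Q_n,S)-H(W_1).
\end{align*}
Now average over $n$.
\end{proof}

\subsection{One Parity Node}
Let $N=M+1$. The proof compares two effects on a random set of $t$ files containing $W_\theta$. Given the files outside the set, a single answer says only about $\Delta/t$ on $W_\theta$. For a non-abelian code, discarding the non-abelian part of the parities of the other $t-1$ files costs only $O(\Delta t/K)$. Decoding forces one of these quantities to be of order $\ell$.

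Write the codewords as $(x,\psi(x))$, where $\psi:\cX^M\to\cX$ is a bijection in each variable. For $j\in[1:M]$ and values $b$ of the other $M-1$ variables, let $\pi_{j,b}$ be the permutation $x_j\mapsto\psi(x)$. Let $G_j$ be the group generated by all $\pi_{j,b}\pi_{j,b'}^{-1}$. It is transitive on $\cX$ because $M\geq2$. A permutation $z$ acts on complex functions by $U_zg=g\circ z^{-1}$. Let $\Pi_j$ be the orthogonal projection onto the span of the common eigenfunctions of $G_j$.

\begin{lemma}\label{lem:classes}
There are a finite abelian group $\Ab$, an integer $r$, and $r$-to-one surjections $\sigma_1,\dots,\sigma_N:\cX\to\Ab$ such that
\begin{equation}\label{eq:hom}
\sigma_N(\psi(x))=\sigma_1(x_1)+\dots+\sigma_M(x_M),
\end{equation}
and the operator $\Pi$ that averages over the fibers of $\sigma_N$ satisfies
\begin{equation}\label{eq:proj}
\Id-\Pi\preceq\sum_{j=1}^M(\Id-\Pi_j).
\end{equation}
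If the code is not abelian, then $r\geq2$.
\end{lemma}
\begin{proof}
Fix $o\in\cX^M$. A nonzero function $\chi$ is a common eigenfunction of $G_j$ exactly when the functions $\chi\circ\pi_{j,b}$ are all proportional. This means that $\chi\circ\psi$ is a function of $x_j$ times a function of the other variables. By transitivity $|\chi|$ is then constant. Let $\Xi_j$ be the set of such $\chi$ with $\chi(\psi(o))=1$.

Any $\chi\in\Xi_j$ and $\chi'\in\Xi_{j'}$ are equal or orthogonal. To see this, keep two variables free, including $x_j$ and $x_{j'}$, and fix the rest. Then $\psi$ becomes a Latin square $a*b$, and $\eta=\chi\overline{\chi'}$ satisfies $\eta(a*b)=\alpha(a)\beta(b)$ for some $\alpha,\beta$. Thus $\E\eta=\beta(b)\E\alpha$ for every $b$. If $\E\eta\neq0$, then $\beta$ is constant. Varying $b$ shows that $\eta$ is constant, so $\chi=\chi'$.

Consequently the $\Pi_j$ commute, and their product $\Pi$ is the projection onto the span of $\Xi=\bigcap_j\Xi_j$. Commuting projections satisfy~\eqref{eq:proj}. The set $\Xi$ contains $1$ and is closed under products and conjugation. Its span therefore consists of all functions of $\sigma_N(c)=(\chi(c))_{\chi\in\Xi}$.

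We write the group $(\mathbb{C}^*)^{\Xi}$ additively. For $n\leq M$, put
\[
\sigma_n(x_n)=\sigma_N(\psi(o_1,\dots,x_n,\dots,o_M)).
\]
Changing $o$ into $x$ one variable at a time gives~\eqref{eq:hom}. All $\sigma_n$ have the same finite image $\Ab$. It is closed under addition by~\eqref{eq:hom}, so it is a group. The map $x_1\mapsto\psi(x_1,x_2,o_3,\dots,o_M)$ is a bijection from $\sigma_1^{-1}(0)$ onto $\sigma_N^{-1}(\sigma_2(x_2))$. So all fibers of $\sigma_N$, and hence of every $\sigma_n$, have one size $r$. If $r=1$, then~\eqref{eq:hom} says that the code is abelian.
\end{proof}

A superscript $(i)$ on an operator means that it acts on stripe $i$ only. The constants $\kappa_0,\kappa_1,\kappa$ below depend only on the code.

\begin{lemma}\label{lem:influence}
There is $\kappa_0$ such that, for all $s\geq1$ and all $f_1,\dots,f_M:\cX^s\to[0,1]$, the function
\[
g(c)=\E\Big[\prod_{n=1}^Mf_n(x_n)\,\Big|\,\psi(x)=c\Big],\qquad c\in\cX^s,
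\]
satisfies
\[
\sum_{i=1}^s\|g-\Pi^{(i)}g\|^2\leq\kappa_0\|g\|^2\log\frac{e}{\|g\|^2}.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:proj}, it suffices to prove the bound with one $\Pi_j$ in place of $\Pi$. Write $\pi_b=\pi_{j,b}$. For $T\subset[1:s]$, let $g_T$ be obtained from $g$ by applying $\Id-\Pi_j$ on the stripes in $T$ and $\Pi_j$ on the others. These functions are orthogonal. With $g_d=\sum_{|T|\geq d}g_T$,
\begin{equation}\label{eq:tails}
\sum_i\|g-\Pi_j^{(i)}g\|^2=\sum_T|T|\,\|g_T\|^2=\sum_{d\geq1}\|g_d\|^2 .
\end{equation}

Let $b,b'$ be independent uniform values of the strings $(x_n)_{n\neq j}$. Then
\[
\|g_d\|^2=\langle g,g_d\rangle\leq\E_b|\langle f_j,g_d\circ\pi_b\rangle| .
\]
Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
\|g_d\|^8&\leq\big\langle f_j\otimes f_j,\ \E_b\,(g_d\circ\pi_b)\otimes\overline{(g_d\circ\pi_b)}\big\rangle^2\\
&\leq\E_{b,b'}|\langle g_d\circ\pi_b,g_d\circ\pi_{b'}\rangle|^2\\
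&=\langle\mathcal L^{\otimes s}(g_d\otimes\overline{g_d}),\ g_d\otimes\overline{g_d}\rangle .
\end{align*}
Here $\mathcal L=\mathcal B\mathcal B^*$, where $\mathcal B=\E_b\,U_{\pi_b}\otimes U_{\pi_b}$ is taken on a single stripe.

The operator $\mathcal L$ is positive semidefinite, and is an average of the unitaries $U_z\otimes U_z$ over generators $z$ of $G_j$. Its fixed vectors are therefore exactly the $G_j$-invariant ones. Thus
\[
\mathcal L\preceq\lambda\,\Id+(1-\lambda)\,\E_{z\in G_j}U_z\otimes U_z
\]
for some $\lambda\in[0,1)$. Inequalities between positive semidefinite operators pass to tensor powers. So, if $T'$ contains each stripe independently with probability $1-\lambda$,
\[
\|g_d\|^8\leq\E_{T'}\,\E_{z\in G_j^{T'}}|\langle U_zg_d,g_d\rangle|^2 .
\]

Fix $T'$, and let $v_\tau$ be the isotypic components of $g_d$ under $G_j^{T'}$. By Schur orthogonality, the inner expectation is at most
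\[
\sum_\tau\frac{\|v_\tau\|^4}{\dim\tau}\leq\|g_d\|^2\sum_\tau\frac{\|v_\tau\|^2}{\dim\tau}.
\]
The range of $\Id-\Pi_j$ has no one-dimensional subrepresentation. Hence the $g_T$ lie in orthogonal invariant subspaces, and the one containing $g_T$ involves only representations of dimension at least $2^{|T\cap T'|}$. It follows that
\begin{align*}
\|g_d\|^8&\leq\|g_d\|^2\sum_{|T|\geq d}\E_{T'}\big[2^{-|T\cap T'|}\big]\|g_T\|^2\\
&\leq\|g_d\|^4\Big(\frac{1+\lambda}{2}\Big)^d .
\end{align*}
So $\|g_d\|^2\leq\min(\|g\|^2,\zeta^d)$, where $\zeta=\sqrt{(1+\lambda)/2}<1$. Summing over $d$ bounds~\eqref{eq:tails} by $(1-\zeta)^{-1}\|g\|^2\log(e/\|g\|^2)$.
\end{proof}

Let $F_1,\dots,F_M\subset\cX^{\cI}$ be nonempty. We say that they \emph{determine file $k$} if any two points of $F_1\times\dots\times F_M$ with the same image under $\psi$ agree on $\cI_k$. Let $X_n$ be uniform on $F_n$, and let $X_n^J$ be its restriction to the files in $J\subset[1:K]$. For $k\in J$, define
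\begin{align*}
\delta_n&=m\log q-H(X_n),\\
\delta_n(k,J)&=\ell\log r-H(X_n^k\,|\,\sigma_n(X_n),X_n^{J^c}).
\end{align*}
The pair $(\sigma_n(X_n),X_n^{J^c})$ takes at most $q^mr^{-|J|\ell}$ values. Given this pair, $X_n^J$ thus has entropy at least $|J|\ell\log r-\delta_n$. By subadditivity,
\begin{equation}\label{eq:han}
\sum_{k\in J}\delta_n(k,J)\leq\delta_n .
\end{equation}

\begin{lemma}\label{lem:box}
For a non-abelian code there is $\kappa$ with the following property. Let $F_1,\dots,F_M$ determine file $k$, let $t\in[1:K]$, and let $J$ be a uniform $t$-subset of $[1:K]$ containing $k$. Then
\begin{equation}\label{eq:box}
\ell\log2\leq\sum_{n=1}^M\Big(2\,\E_J\delta_n(k,J)+\frac{\kappa t}{K}\delta_n\Big).
\end{equation}
\end{lemma}
\begin{proof}
On functions on $\cX^M$, let $P$ be conditional expectation given $\psi(x)$, and let $\Lambda$ be conditional expectation given $(\sigma_n(x_n))_{n\leq M}$. Under the latter conditioning, \eqref{eq:hom} shows that $\psi(x)$ is uniform on a fiber of $\sigma_N$. Hence
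\begin{equation}\label{eq:comm}
\Lambda(g\circ\psi)=(\Pi g)\circ\psi .
\end{equation}
So $\Lambda$ preserves the range of $P$, and these orthogonal projections commute. The blocks over which $P$ averages have $q^{M-1}$ points. Each meets a block of $\Lambda$ in $0$ or $r^{M-1}$ points. Let $P_J$ and $\Lambda_J$ apply these operators to all stripes of the files in $J$.

First assume that every $F_n$ is \emph{regular}: for each $J'\subset[1:K]$, the nonempty fibers of $x\mapsto(\sigma_n(x),x^{J'})$ on $F_n$ have equal size. Let $f$ be the indicator of $F_1\times\dots\times F_M$, and put
\[
\Gamma=P_{[1:K]\setminus k}f .
\]

By regularity, averaging the indicator of $F_n$ over the fibers of $\sigma_n$ on $J\setminus k$ gives a function with a single nonzero value. The same holds for $J$. The support of the first function lies in that of the second, and the ratio of their values is $e^{\delta_n(k,J)}$. Multiplying over $n$ and applying $P_{[1:K]\setminus k}$, we get the pointwise bound
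\begin{equation}\label{eq:dom}
\Lambda_{J\setminus k}\Gamma\leq e^{\sum_n\delta_n(k,J)}\Lambda_J\Gamma .
\end{equation}

Since the sets determine file $k$, each block of $P_k$ contains at most one point where $\Gamma\neq0$. The function $\Lambda_J\Gamma$ is nonnegative and constant on the blocks of $\Lambda_k$, so $P_k\Lambda_J\Gamma\geq(r/q)^{(M-1)\ell}\Lambda_J\Gamma$. Therefore
\begin{align*}
q^{-(M-1)\ell}\|\Gamma\|^2&=\|P_k\Gamma\|^2\geq\|\Lambda_JP_k\Gamma\|^2\\
&=\langle P_k\Lambda_J\Gamma,\Lambda_J\Gamma\rangle\\
&\geq(r/q)^{(M-1)\ell}\|\Lambda_J\Gamma\|^2 .
\end{align*}
Together with~\eqref{eq:dom} and $r\geq2$, this yields
\begin{equation}\label{eq:mid}
\ell\log2\leq2\sum_n\delta_n(k,J)+\log\frac{\|\Gamma\|^2}{\|\Lambda_{J\setminus k}\Gamma\|^2}.
\end{equation}

To bound the last term we use the logarithmic Sobolev inequality~\cite{DSC}. On a product of any number of uniform spaces of size $r^M$, it states that
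\[
\E\Big[g^2\log\frac{g^2}{\E g^2}\Big]\leq\kappa_1\sum_i\E(g-\E_ig)^2,
\]
where $\E_i$ averages coordinate $i$ and $\kappa_1$ depends only on $r^M$. For $g\geq0$, Jensen's inequality under the density $g^2/\E g^2$ shows that the left side is at least $\E g^2\cdot\log(\E g^2/(\E g)^2)$. Apply this to $\Gamma$ on each block of $\Lambda_{J\setminus k}$, and combine the blocks by the log-sum inequality. The result is
\begin{equation}\label{eq:lsi}
\log\frac{\|\Gamma\|^2}{\|\Lambda_{J\setminus k}\Gamma\|^2}\leq\kappa_1\sum_{k'\in J\setminus k}\ \sum_{i\in\cI_{k'}}\frac{\|\Gamma-\Lambda^{(i)}\Gamma\|^2}{\|\Gamma\|^2}.
\end{equation}

For each fixed value of file $k$, the function $\Gamma$ has the form $g\circ\psi$ with $g$ as in Lemma~\ref{lem:influence}. Average that lemma over the value of file $k$, using~\eqref{eq:comm} and the concavity of $y\log(e/y)$. Since $\|\Gamma\|\geq\E f=e^{-\sum_n\delta_n}$, we obtain
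\[
\sum_{i\notin\cI_k}\frac{\|\Gamma-\Lambda^{(i)}\Gamma\|^2}{\|\Gamma\|^2}\leq\kappa_0\Big(1+2\sum_n\delta_n\Big).
\]
Each $k'\neq k$ belongs to $J$ with probability at most $t/K$. So~\eqref{eq:mid} and~\eqref{eq:lsi} give~\eqref{eq:box} with $\kappa=2\kappa_0\kappa_1$, up to an extra term $\kappa/2$ on the right.

Finally, we remove this term and the regularity assumption by passing to type classes, as in~\cite{CY}. Let $s$ be a multiple of every $|F_n|$. Replace $F_n$ by the set of $s$-tuples in which all elements of $F_n$ occur equally often, viewed as node contents with $s\ell$ stripes per file. The new sets still determine file $k$. They are regular, because the permutations of the $s$ positions act transitively on them and commute with the maps in question. The images under these maps are type classes, so $\delta_n$ and $\delta_n(k,J)$ become $s\delta_n+o(s)$ and $s\delta_n(k,J)+o(s)$. Divide the resulting inequality by $s$ and let $s\to\infty$.
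\end{proof}

\begin{theorem}\label{thm:conv1}
For a non-abelian $(M+1,M)$-MDS code, every zero-error PIR scheme satisfies
\[
\Delta\geq\frac{\log2}{2+2\kappa}\,\ell\sqrt K .
\]
\end{theorem}
\begin{proof}
For $n\leq M$ and each value of $(Q_n,S)$, fix a largest set $F_n\subset\cX^{\cI}$ on which the answer of node $n$ is constant. Min-entropy is at most entropy, so $\E\delta_n\leq H(A_n|Q_n,S)$.

Every point of $F_1\times\dots\times F_M$ specifies a database. Two such databases with the same $D_N$ produce the same $N$ answers. By zero-error decoding, the sets determine file $\theta$ for every $(\theta,Q,S)$ of positive probability.

Apply Lemma~\ref{lem:box} with $k=\theta$ and take expectations. Given $J$, the index $\theta$ is uniform on $J$. By user-privacy, $F_n$ is independent of $(\theta,J)$. So~\eqref{eq:han} gives $\E\delta_n(\theta,J)\leq\E\delta_n/t$, and
\[
\ell\log2\leq\Big(\frac2t+\frac{\kappa t}{K}\Big)\Delta .
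\]
Take $t=\lceil\sqrt K\rceil\leq2\sqrt K$.
\end{proof}

\subsection{Any Number of Parity Nodes}\label{sec:general}
We now construct the codes of Theorem~\ref{thm:general}. Let $p>N$ be prime, and let $\cR\subset\F_p^N$ consist of the evaluations at $1,\dots,N$ of the polynomials of degree less than $M$. Put $h=(2N+1)2^N$. A \emph{header} is a vector $u=(u_1,\dots,u_N)$ of the form
\[
u_n=z_0+nz_1+\dots+n^{M-1}z_{M-1},\qquad z_j\in\F_p^h .
\]
For each $z\in\F_p^h$, choose $N$ permutations of $\F_p$, and let $\cR_z$ be the result of applying them to the $N$ coordinates of $\cR$. Define
\[
\cC=\big\{((u_n,x_n))_{n=1}^N:\ u\text{ is a header},\ x\in\cR_{z_1}\big\}.
\]
Any $M$ symbols extend uniquely, first to $u$ and then to $x$. So $\cC$ is an MDS code over $\F_p^{h+1}$. Let $\nu_z$ be the density of the uniform distribution on $\cR_z$ relative to that on $\F_p^N$. In this subsection, superscripts on $u,x,z$ select stripes.

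\begin{lemma}\label{lem:code}
If $p\geq(2N+4)^2$, the permutations can be chosen so that, for all $s\geq0$ and all $g_1,\dots,g_N:(\F_p^{h+1})^s\to[0,1]$,
\[
\E_u\Big(\E_x\prod_{i=1}^s\big(\nu_{z_1^i}(x^i)-1\big)\prod_{n=1}^Ng_n(u_n,x_n)\Big)^2\leq p^{-s/2}.
\]
Here $u$ consists of $s$ independent uniform headers, and $x$ is uniform on $(\F_p^N)^s$.
\end{lemma}
\begin{proof}
For a real function $\Phi$ on a finite $\F_p$-vector space, the Gowers norm is defined by
\[
\|\Phi\|_{U^N}^{2^N}=\E_{z,a_1,\dots,a_N}\prod_{\omega\in\{0,1\}^N}\Phi\Big(z+\sum_j\omega_ja_j\Big).
\]
It is a norm, and is multiplicative under tensor products. The generalized von Neumann inequality (see~\cite{GW}) states that, for $p>N$ and $|f_n|\leq1$,
\[
\Big|\E_{a,z}\,\Phi(z)\prod_{n=1}^Nf_n(a+nz)\Big|\leq\|\Phi\|_{U^N}.
\]

For $x,x'\in\F_p^N$, let $\Psi_{x,x'}(z)=(\nu_z(x)-1)(\nu_z(x')-1)$. Expand the square in the lemma using two copies of $x$. Fix both copies and $z_2,\dots,z_{M-1}$, and apply the inequality to $(z_0,z_1)$. This bounds the left side of the lemma by $(\E_{x,x'}\|\Psi_{x,x'}\|_{U^N})^s$.

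Choose all permutations independently and uniformly. Let $\mu(x,x')$ be the mean of $\Psi_{x,x'}(z)$ over this choice. Then $1+\mu$ is the density of a pair obtained by applying the same random permutations to two independent uniform words of $\cR$. This pair and a uniform pair each differ in all coordinates with probability at least $1-N/p$. Conditioned on that event, they have the same distribution. Hence $\E_{x,x'}|\mu|\leq2N/p$.

For fixed $x,x'$, the variables $\Psi_{x,x'}(z)-\mu(x,x')$ are independent over $z$, have mean zero, and are bounded by $2p^{2N}$. So only cubes with a repeated vertex contribute to the mean of $\|\Psi_{x,x'}-\mu\|_{U^N}^{2^N}$. Their proportion is at most $4^Np^{-h}$. By Jensen's inequality, the mean of $\|\Psi_{x,x'}-\mu\|_{U^N}$ is at most
\[
2p^{2N}(4^Np^{-h})^{1/2^N}\leq4/p .
\]
Thus some choice has $\E_{x,x'}\|\Psi_{x,x'}\|_{U^N}\leq(2N+4)/p\leq p^{-1/2}$.
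\end{proof}

Fix such a code, and a PIR scheme that may make errors. For the rest of this section, logarithms and entropies are to base $p$. Node $n$ stores the strings $(u_n,x_n)$. For $B\subset\cI$, define
\begin{gather*}
w_n(y|B)=\Pr[A_n=y\,|\,Q_n,S,u_n,x_n^B],\\
\phi_n(B)=\log w_n(A_n|B),\qquad\phi(B)=\sum_n\phi_n(B).
\end{gather*}
Then $\phi(B)\leq0$ and $\E[-\phi(B)]\leq\Delta$ for fixed $B$. Since $D_n$ is uniform, we also have
\begin{equation}\label{eq:lip}
\phi(B\cup T)\leq\phi(B)+N|T| .
\end{equation}
Put $\gamma=1/(4N)$ and $\epsilon=1/(4N^2)$. Call node $n$ \emph{flat at $B$} if
\[
\phi_n(B\cup T)\leq\phi_n(B)+\gamma|T|+N\epsilon\ell\quad\text{for all }T\subset\cI\setminus B .
\]
This event depends only on $(Q_n,S,D_n)$.

\begin{lemma}\label{lem:flat}
Fix $(\theta,Q,S)$ and $B\supset\cI_\theta$. Let $\mathcal E$ be the event that decoding is correct and $\phi(B)-\phi(B\setminus\cI_\theta)\leq\ell$. The probability that $\mathcal E$ occurs and all nodes are flat at $B$ is at most $2^mp^{-\ell/4}$.
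\end{lemma}
\begin{proof}
The event $\mathcal E$ is determined by $u$, $x^B$ and the answers $y=(y_1,\dots,y_N)$. Let $\Pr^*$ be the distribution in which $(u,x^B)$ is unchanged, and the $y_n$ are drawn independently from $w_n(\cdot|B)$. On $\mathcal E$,
\[
\prod_nw_n(y_n|B)\leq p^\ell\prod_nw_n(y_n|B\setminus\cI_\theta).
\]
The product on the right does not depend on $x^{\cI_\theta}$, which is uniform on $p^{M\ell}$ values given $(u,x^{B\setminus\cI_\theta})$. For each $y$, decoding is correct for at most one of these values. Hence $\Pr^*(\mathcal E)\leq p^{\ell-M\ell}\leq p^{-\ell}$.

Given $(u,x^B)$, the remaining symbols have true density $\prod_{i\notin B}\nu_{z_1^i}(x^i)$. Write each factor as $1+(\nu-1)$ and expand. The true conditional probability that $A=y$ and all nodes are flat at $B$ becomes $\prod_nw_n(y_n|B)\cdot\sum_{T\subset\cI\setminus B}Z_T$, where
\begin{gather*}
Z_T=\E_{x^T}\prod_{i\in T}\big(\nu_{z_1^i}(x^i)-1\big)\prod_ng_n,\\
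g_n=\frac{\Pr[A_n=y_n,\ n\text{ is flat at }B\,|\,u_n,x_n^{B\cup T}]}{w_n(y_n|B)} .
\end{gather*}
Answers with a zero denominator do not occur under either distribution. If the numerator is positive, flatness applies to the given $(y_n,u_n,x_n^{B\cup T})$. So always $g_n\leq p^{\gamma|T|+N\epsilon\ell}$.

Under $\Pr^*$, generate each $y_n$ from $(u_n,x_n^B)$ and an independent seed. Fix the seeds, $x^B$, and the headers outside $T$. The headers in $T$ remain independent and uniform, and $g_n$ is now a function of $(u_n^T,x_n^T)$ alone. Lemma~\ref{lem:code} gives
\[
\E^*Z_T^2\leq p^{2N\gamma|T|+2N^2\epsilon\ell}\,p^{-|T|/2}=p^{\ell/2}.
\]
The required probability equals $\sum_T\E^*[\mathbf 1_{\mathcal E}Z_T]$. By the Cauchy--Schwarz inequality it is at most $2^mp^{-\ell/2}p^{\ell/4}$.
\end{proof}

\begin{theorem}\label{thm:conv2}
For $p\geq p_0(N,K)$ and every $\ell$, any PIR scheme for this code with average error probability at most $1/2$ satisfies
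\[
\Delta\geq\frac{\ell\sqrt K}{100N^2}=\frac{\sqrt K\,H(W_1)}{100N^2M(h+1)} .
\]
\end{theorem}
\begin{proof}
For fixed $n,B,T$, each of the variables
\begin{gather*}
\phi_n(B)-\phi_n(B\cup T),\\
\phi_n(B)+\phi_n(T)-\phi_n(B\cap T)-\phi_n(B\cup T),
\end{gather*}
say $V$, satisfies $\E p^V\leq1$. Indeed, summing over $A_n$ given $(Q_n,S,u_n,x_n^{B\cup T})$ cancels $w_n(\cdot|B\cup T)$. For the second variable, use also that $x_n^{B\setminus T}$ and $x_n^{T\setminus B}$ are independent.

Call an outcome \emph{typical} if all these variables are at most $\epsilon\ell$. By Markov's inequality, this fails with probability at most $2N(4^Kp^{-\epsilon})^\ell$. The union over $B$ of the events in Lemma~\ref{lem:flat} has probability at most $(4^Kp^{-1/4})^\ell$. Choose $p_0\geq(2N+4)^2$ so that both bounds, and also $N/\ln p$, are at most $1/12$ for all $\ell\geq1$.

Let $B$ maximize $\phi(B)-\gamma|B|$ among the sets containing $\cI_\theta$, and put $B'=B\setminus\cI_\theta$. Comparison with $\cI_\theta$ gives $\gamma|B'|\leq-\phi(\cI_\theta)$, so $\E|B'|\leq4N\Delta$. On a typical outcome, adding $T$ to $B$ raises $\phi$ by at most $\gamma|T|$ and lowers no $\phi_n$ by more than $\epsilon\ell$. So all nodes are flat at $B$. Hence, with probability at least $\frac12-\frac16=\frac13$, the outcome is typical and
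\begin{equation}\label{eq:gain}
\phi(B)-\phi(B')>\ell .
\end{equation}

Using fresh randomness, choose a uniform $t$-set $J$ of files containing $\theta$. Let $O$ be the set of stripes of the files outside $J$, and let
\[
Y=\phi(O\cup\cI_\theta)-\phi(O).
\]
On a typical outcome satisfying~\eqref{eq:gain},
\begin{align*}
Y&\stackrel{(a)}{\geq}\phi((B'\cap O)\cup\cI_\theta)-\phi(B'\cap O)-N\epsilon\ell\\
&\stackrel{(b)}{\geq}\phi(B)-N|B'\setminus O|-\phi(B')-2N\epsilon\ell\\
&\geq\ell/2-N|B'\setminus O| .
\end{align*}
Step $(a)$ uses the second typicality bound. Step $(b)$ uses~\eqref{eq:lip} and the first typicality bound.

We have $\E|B'\setminus O|\leq4N\Delta t/K$. By the bound $\E p^V\leq1$, the negative part of each of the $N$ summands of $Y$ has mean at most $1/\ln p$. Therefore
\[
\E Y\geq\frac\ell6-\frac{4N^2t}{K}\Delta-\frac{N}{\ln p}\geq\frac{\ell}{12}-\frac{4N^2t}{K}\Delta .
\]
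On the other hand, user-privacy and the independence of the files give
\[
\E Y=\E_J\sum_n\frac1t\sum_{k\in J}I(A_n;x_n^{\cI_k}\,|\,Q_n,S,u_n,x_n^O)\leq\frac\Delta t .
\]
With $t=\lceil\sqrt K\rceil$, we get $\ell\sqrt K\leq12(1+8N^2)\Delta\leq100N^2\Delta$.
\end{proof}

\section{Achievability}
In this section we give the schemes that complete the proofs of Theorems~\ref{thm:main} and~\ref{thm:general}. Both take $\ell=1$ and use only nodes $1,\dots,M+1$. Each consists of $M$ parts, run in parallel with independent randomness. Part $n\in[1:M]$ retrieves the symbol of $W_\theta$ stored at node $n$. In that part, the other $M$ nodes are called \emph{helpers}.

It suffices to check two properties of each part. Every node receives a uniform query, which gives user-privacy. Given $(\theta,Q)$, the distribution of the answers depends on the database only through the retrieved symbol, which gives database-privacy.

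\medskip
\noindent{\bf Case 1} (abelian code, $N=M+1$)

This is the method of~\cite{WS}, applied over a group. Relabel the symbols so that each codeword sums to zero in $\Ab$.

\noindent{\bf Common randomness:}
The nodes share a uniform codeword $(S_1,\dots,S_N)$.

\noindent{\bf Queries:}
Each helper receives the same uniform $v\in\Z_q^K$. Node $n$ receives $v$ with its entry $\theta$ increased by one.

\noindent{\bf Answers:}
Node $j$ combines its $K$ symbols using the received coefficients and adds $S_j$. The answers are uniform subject to their sum being the desired symbol. Each part downloads $N$ symbols and uses $M$ random symbols. So $C_K\geq1/N$ and $\rho_K\leq M$.

\medskip
\noindent{\bf Case 2} (arbitrary MDS code)

Let $t=\lceil\sqrt K\rceil$. The scheme has three ingredients.
\begin{itemize}
\item Node $n$ computes $t$ sums of $t$ symbols each, one of which contains the desired symbol.
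\item The helpers reconstruct the other terms of that sum one by one. This needs only the MDS property.
\item All these values reach the user masked, and the user privately retrieves one combination of the masks.
\end{itemize}

\noindent{\bf Database:}
Identify $\cX$ with $\Z_q$. Add fixed public files so that the files are indexed by $(i,j)\in\Z_t^2$, and write $\theta=(i^*,j^*)$. Let $x_{i,j}$ be the symbol of file $(i,j)$ at node $n$, and let $y_{i,j}\in\Z_q^M$ list its symbols at the helpers. By the MDS property, $x_{i,j}=\psi(y_{i,j})$ for a fixed function $\psi$.

\noindent{\bf Common randomness:}
The nodes share independent uniform $Z=(Z^{(1)},Z^{(2)})\in\Z_q^{t}\times\Z_q^t$ and $Z_0\in\Z_q$. For each $i\in\Z_t$ they also share a uniform shift $T_i\in\Z_q^M$, and uniform pads $P_{i,e,a}\in\Z_q$ for every helper $e$ and every $a\in\Z_q^M$.

\noindent{\bf Queries:}
The user draws a uniform $v\in\Z_t^t$ and sets $s^*=j^*-v_{i^*}$. Let $v'_i=v_i+s^*$ for $i\neq i^*$, and draw $v'_{i^*}$ uniformly and independently. Then $v'$ is uniform too. Define $V=(V^{(1)},V^{(2)})$ by
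\[
V^{(1)}_s=\sum_{i}x_{i,v_i+s},\qquad V^{(2)}_i=x_{i,v'_i}.
\]
The desired symbol is
\[
x_\theta=V^{(1)}_{s^*}-\sum_{i\neq i^*}V^{(2)}_i=\eta\cdot V,
\]
where $\eta\in\Z_q^{2t}$ is known to the user. The user draws an independent uniform $\xi\in\Z_q^{2t}$. Node $n$ receives $(v,\xi)$, and each helper receives $(v',\xi+\eta)$.

\noindent{\bf Answers:}
Node $n$ sends $V^{(1)}+Z^{(1)}$ and $\xi\cdot Z+Z_0$. The first helper sends $(\xi+\eta)\cdot Z+Z_0$.

For each $i$, the helpers convey $V^{(2)}_i+Z^{(2)}_i$ as follows. Put $a^*=y_{i,v'_i}+T_i$. Helper $e$ sends its coordinate $a^*_e$, together with the pads $P_{i,e,a}$ for all $a$ with $a_e=a^*_e$. The first helper also sends the table
\[
\psi(a-T_i)+Z^{(2)}_i+\sum_eP_{i,e,a},\qquad a\in\Z_q^M .
\]
The user knows all pads of entry $a^*$, and so recovers $V^{(2)}_i+Z^{(2)}_i$. The vector $a^*$ and the revealed pads are uniform. Every other entry contains an unrevealed pad that occurs nowhere else. Hence, given $(W,Q,Z,Z_0)$, the messages for different $i$ are independent, and their distribution depends only on $V^{(2)}+Z^{(2)}$.

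The user now has $V+Z$ and $\eta\cdot Z$, and decodes $x_\theta$. The pair $(V+Z,\ \xi\cdot Z+Z_0)$ is uniform for every database. The one remaining symbol is determined by this pair and $x_\theta$. Thus database-privacy holds.

Each part downloads $t+2+t(M+Mq^{M-1}+q^M)$ symbols and uses $2t+1+tM(1+q^M)$ random symbols. Both are $O(\sqrt K)$ for fixed $M$ and $q$, which gives the lower bounds on $C_K$ and the upper bounds on $\rho_K$.

If database-privacy is not required, node $n$ sends $V^{(1)}$ and the helpers send the vectors $y_{i,v'_i}$. This takes $(M+1)t$ symbols per part, so $\CP\geq1/((M+1)t)$.

\section{Conclusion}
The SPIR rate $1-\frac MN$ does not follow from the MDS property alone. With one parity node, $M\geq2$ and zero-error decoding, it is achievable for every number of files exactly when the code is abelian. For all other such codes, the optimal download and the least common randomness are both of order $\sqrt K$ files. For any $N>M\geq2$, the infimum of the PIR capacity over all MDS codes and alphabets is of order $1/\sqrt K$. We have not classified individual codes with two or more parity nodes, and we do not know whether the dichotomy holds for every fixed code when decoding errors are allowed.

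\end{document}
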